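\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Jset}{\overline{J}}
\newcommand{\kv}{\mathbf{k}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\Bv}{\mathbf{B}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\Lcl}{L^{\mathrm{cl}}}
\newcommand{\Lin}{L^{\mathrm{in}}}
\newcommand{\Llb}{L^{\mathrm{lb}}}
\newcommand{\Ltt}{L^{\mathrm{tt}}}
\newcommand{\Lded}{L^{\mathrm{ded}}}

\title{Extra stock versus information\\ in a network of queueing-inventory systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Several production-inventory systems with Poisson demand and lost sales share one exponential supplier. If items are routed by inventory levels alone, the steady state has product form. We ask how much extra stock compensates for the information that such a policy ignores, assuming that the supplier's rate is at least the total demand rate.

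For $J$ homogeneous locations, strict load balancing with base stock level $b+O(1+\log_J b)$ loses no more than the larger of two explicit rates: the loss under complete pooling and the loss with a dedicated supplier for each location, both at level $b$. It therefore matches every clairvoyant control of the inventory subsystem at level $b$. In the worst case over the load, the order $1+\log_J b$ is optimal. For arbitrary demand rates and base stock levels we give a product-form policy which, with all levels multiplied by an absolute constant, matches every such clairvoyant control and every policy that observes the customer queues. No constant depends on the number of locations, the load or the service rates.
\end{abstract}

\noindent\emph{MSC 2020 Subject Classification:} 60K25; 90B05; 90B22; 90B36

\noindent\emph{Keywords:} queueing-inventory networks, lost sales, load balancing, pooling, value of information

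\section{Introduction}

Our subject is a supply chain with $J\ge2$ locations. Each location has a customer queue, a server and a stock of raw material, and each service uses up one item. Customers who arrive during a stockout are lost. A single supplier refills all stocks and must decide where each item goes. Otten \cite{O} studied \emph{strict load balancing}, which sends the item to a location that is furthest below its base stock level. She proved that the steady state is separable: the queue lengths are independent of each other and of the inventories.

Her proof works because the routing depends on the inventory levels only. This leaves a planner with two questions. How much stock is needed to reach a given service level? And what is given up by ignoring the queues, although they announce where items will be needed next?

We answer both in units of stock, for a supplier whose rate $\nu$ is at least the total demand rate. Let
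\begin{equation}\label{Phi}
\Phi(x,n):=\frac{x}{\sum_{i=0}^{n}(\nu/x)^i}
\end{equation}
be the loss rate of an $M/M/1/n$ queue with arrival rate $x$ and service rate $\nu$. If all locations have demand rate $\lambda$ and base stock level $b$, we show that the loss rate $\Llb$ of strict load balancing satisfies
\begin{equation}\label{intro}
\Llb(b+c)\ \le\ \max\{\Phi(J\lambda,Jb),\,J\Phi(\lambda,b)\}\ \le\ \Llb(b),\qquad c=O(1+\log_J b).
\end{equation}
The middle term is a lower bound even for a controller of the inventory subsystem who knows the whole future. Thus complete foresight is worth at most $O(1+\log_J b)$ items per location. This is a bounded number whenever $b$ is polynomial in $J$. We also show that foresight is worth this much, up to a constant factor, when $\nu=\lambda J^{J/(J-1)}$.

For heterogeneous locations strict load balancing can be poor. We replace it by another separable policy and prove that a constant factor of extra stock compensates for foresight and for any use of the queue lengths.

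Section~\ref{lit} discusses earlier work and Section~\ref{model} defines the model. Section~\ref{stat} derives general lower and upper bounds on loss rates. Homogeneous locations are treated in Section~\ref{hom} and heterogeneous locations in Section~\ref{het}.

\section{Related literature and own contributions}\label{lit}

\textit{Integrated queueing-inventory models} with lost sales and product-form steady state go back to Schwarz et al.\ \cite{SSDKS}. Networks with a common supplier are studied by Otten, Krenzler and Daduna \cite{OKD}. For strict load balancing, Otten \cite{O} finds the inventory distribution explicitly when all base stock levels equal one, and recursively when $J=2$.

\textit{Work on longest and shortest queues} is relevant because the homogeneous inventory subsystem is a join-the-shortest-queue system with finite buffers, in which the items are the jobs. Equivalently, the supplier serves the longest queue of orders. Optimality of this rule among non-anticipating rules is classical \cite{W,HK}. Zheng and Zipkin \cite{ZZ} analyse two products with backorders. For more products, Zipkin \cite{Z} proposes an approximation, and van Houtum, Adan and van der Wal \cite{HAW} construct bounding models.

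Closest to \eqref{intro} is the work of Dester, Fricker and Tibi \cite{DFT}. Their Theorem~1 yields $\Llb(b)$ in closed form for $J=2$, and their formula already shows an extra factor of order $b$ at $\nu=4\lambda$. Gupta and Walton \cite{GW} compare the shortest-queue rule with pooling in a diffusion limit with $J\to\infty$ near critical load. Index heuristics for heterogeneous products are developed by Veatch and Wein \cite{VW}.

\textit{Large deviations theory} identifies the exponential decay rate of overflow probabilities for a fixed number of queues and a fixed subcritical load. Rules of longest-queue type attain the optimal rate; see Stolyar and Ramanan \cite{SR}, Venkataramanan and Lin \cite{VL}, and Jagannathan and Modiano \cite{JM}. The principle that a subset of the queues acts as the bottleneck comes from this literature. A decay rate determines the required stock up to $o(b)$, with no uniformity in $J$ or in the load.

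\textit{Comparing an online rule that has extra resources with an offline optimum} is an idea of Sleator and Tarjan \cite{ST}. For adversarial arrivals to $J$ queues, an online rule needs buffers that are larger by a factor of order $\log J$ \cite{BFLN,FK}. Spencer, Sudan and Xu \cite{SSX} show that foresight can be very valuable for admission control, even with Poisson arrivals.

\medskip
\noindent\textbf{Contributions.} For a supplier whose rate is at least the total demand rate, we prove the following.
\begin{itemize}
\item For homogeneous locations, \eqref{intro} holds with an absolute constant (Theorem~\ref{upper}). If $\nu\ge\lambda J^{J/(J-1)}$, the same extra stock also suffices against all policies that observe the queues.
\item Against a clairvoyant, the order $1+\log_J b$ cannot be improved (Theorem~\ref{sharp}).
\item For arbitrary demand rates and base stock levels, an explicit separable policy with a constant factor of extra stock matches both benchmarks (Theorem~\ref{general}).
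\end{itemize}
To our knowledge, no guarantees of this kind that are uniform in $J$ and in the load were known. The upper bounds use level-by-level arguments in the spirit of the layered induction of Azar et al.\ \cite{ABKU}. We have not optimised the constants, and those produced by the proofs are large.

\medskip
\noindent\textbf{Notations and conventions.} We write $\Jset=\{1,\dots,J\}$. For $H\subset\Jset$ we set $\lambda(H)=\sum_{j\in H}\lambda_j$ and $b(H)=\sum_{j\in H}b_j$, and $\Lambda=\lambda(\Jset)$. Vectors are ordered componentwise. Logarithms without a base are natural. The constants $C,C_0,C_1,\dots$ are positive and absolute. The \emph{cut criterion} is the fact that, in equilibrium, the probability flows into and out of a set of states are equal \cite[Lemma~1.4]{K}.

\section{Description of the general model}\label{model}

\textbf{Facilities.} Location $j$ has Poisson demand of rate $\lambda_j>0$, queue length $X_j(t)$ and inventory $Y_j(t)\in\{0,\dots,b_j\}$, where $b_j\ge1$. While $Y_j>0$, arriving customers join the queue, and services end at rate $\mu_j(n)>0$ when $n\ge1$ customers are present. Each completed service removes one item. While $Y_j=0$, service is suspended and arrivals are lost. We assume
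\begin{equation}\label{erg}
\sum_{n\ge0}\ \prod_{i=1}^n\frac{\lambda_j}{\mu_j(i)}<\infty,\qquad j\in\Jset.
\end{equation}
The exponential supplier is represented by a Poisson process $S$ of rate $\nu$. At each point of $S$, one item can be sent to a location that is not full. All inventories are full at time $0$.

We construct the network by a time change. Let $\widehat X_1,\dots,\widehat X_J$ be stationary birth-death processes with rates $\lambda_j$ and $\mu_j(\cdot)$, independent of each other and of $S$. Then
\[
X_j(t)=\widehat X_j(T_j(t)),\qquad T_j(t)=\int_0^t1_{\{Y_j(s)>0\}}\,ds .
\]
By Burke's theorem \cite[Section~2.1]{K}, the downward jumps of $\widehat X_j$ form a Poisson process $A_j$ of rate $\lambda_j$. The \emph{loss rate} is $\liminf_{t\to\infty}EV(t)/t$, where $V(t)=\sum_j\lambda_j(t-T_j(t))$.

\medskip
\noindent\textbf{Routing.} A \emph{queue-blind} policy sends an item to location $j$ with probability $p_j(\kv)$ when the inventory vector is $\kv$. Here $p_j(\kv)=0$ if $k_j=b_j$, and $\sum_jp_j(\kv)=1$ if $\kv\ne\bv$. Strict load balancing chooses uniformly among the maximisers of $b_j-k_j$.

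An \emph{informed} policy may base its decision at time $t$ on the path of $S$ up to $t$, on the entire paths of $\widehat X_1,\dots,\widehat X_J$, and on independent randomisation. It may also leave a point of $S$ unused. This class includes all policies that observe the present and past queue lengths. Let $\Lin(\bv)$ be the infimum of their loss rates.

\medskip
\noindent\textbf{The inventory subsystem.} In the \emph{reduced system} there are no queues. Demands occur at the points of independent Poisson processes $A_j$ of rates $\lambda_j$. Each demand takes an item at once, or is lost if there is none. A \emph{clairvoyant} policy for this system knows the entire paths of $A_1,\dots,A_J$ and $S$, and may randomise or leave points of $S$ unused. Let $\Lcl(\bv)$ be the infimum, over these policies, of the lower limit of the expected number of lost demands per unit time.

\medskip
\noindent\textbf{Discussion of the benchmarks.} The two benchmarks concern different systems, and we claim no inequality between them. Comparison with $\Lin$ bounds the cost of insisting on a separable policy. Comparison with $\Lcl$ bounds the value of any forecast in the inventory subsystem.

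\section{Limiting and stationary behaviour}\label{stat}

\begin{prop}[{Otten \cite[Section~4]{O}}]\label{pf}
Under \eqref{erg} and a queue-blind policy, the network is ergodic. Its stationary distribution is the product of the stationary distributions of $\widehat X_1,\dots,\widehat X_J$ and the stationary distribution $\theta$ of the reduced system under the same policy.
\end{prop}

The statement in \cite{O} is for strict load balancing, but the verification of the balance equations given there does not use the form of $p_j(\kv)$. Consequently a queue-blind policy has the same loss rate in both systems, namely
\begin{equation}\label{cons}
L=\sum_j\lambda_j\,\theta(k_j=0)=\Lambda-\nu\,\theta(\kv\ne\bv).
\end{equation}
The second equality says that items are delivered and consumed at the same rate.

\subsection{Lower bounds}

Let $\Lded(\bv):=\sum_j\Phi(\lambda_j,b_j)$. This is the loss rate when each location has its own supplier of rate $\nu$.

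\begin{prop}\label{lower}
\begin{enumerate}
\item[(a)] $\Lcl(\bv)\ge\Phi(\lambda(H),b(H))$ for every nonempty $H\subset\Jset$.
\item[(b)] Both $\Lcl(\bv)$ and $\Lin(\bv)$ are at least $\max\{\Lded(\bv),\Lambda-\nu\}$.
\item[(c)] Let $\nu=1$, $0<\delta\le1/2$ and $\lambda(H)\ge1-\delta$. Then both $\Phi(\lambda(H),b(H))$ and $\Lin(\bv)$ are at least $C_1^{-1}\delta e^{-C_1\delta b(H)}$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Compare the locations in $H$ with a single, initially full inventory of capacity $b(H)$. This pool faces all their demands and accepts every item for which it has room. We claim that at all times the pool has lost no more demands, and passed up no more points of $S$, than $H$ has. Proceed by induction over the events. If the numbers of lost demands agree, the pool holds at least as much stock as $H$, so it cannot lose a demand that $H$ satisfies. If the numbers of points passed up agree, the pool holds at most as much stock as $H$, so it cannot refuse an item that $H$ accepts. This proves the claim. The loss rate of the pool is $\Phi(\lambda(H),b(H))$.

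(b) The bound $\Lambda-\nu$ follows from conservation of items and the law of large numbers. Part (a) counted only losses within $H$, so summing over singletons gives $\Lcl\ge\Lded$.

Under an informed policy, location $j$ is a single-server queue whose jobs are the items, whose service times are the gaps of $A_j$, and whose cumulative busy time is $T_j$. Let item $i$ arrive at time $\sigma_i$ and leave at time $\zeta_i$. Then $\zeta_i$ equals $\max(\zeta_{i-1},\sigma_i)$ plus the $i$th gap. For $i>b_j$, the time $\sigma_i$ is at least the first point of $S$ after $\max(\sigma_{i-1},\zeta_{i-b_j})$, with equality for a dedicated supplier. By induction, a dedicated supplier minimises all these times and hence maximises $T_j(t)$. Thus $\Lin\ge\Lded$.

(c) Since $\Phi$ increases in its first argument,
\[
\Phi(\lambda(H),b(H))\ge\frac{\delta}{(1-\delta)^{-b(H)-1}-1}\ge\delta e^{-2\delta(b(H)+1)}.
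\]
Now take an informed policy with loss rate $L$. Fix $\tau>0$ and put
\[
R_j(u)=\inf_{0\le v\le\tau}\{A_j(u,u+\tau-v]+2\lambda_jv\}.
\]
This process is nonnegative, stationary and ergodic. For a Poisson process $N$ of rate $\lambda_j$, the process $\exp(N(v)-2\lambda_jv)$ is a supermartingale, so $E\sup_v(N(v)-2\lambda_jv)\le1$. Hence $ER_j(0)\ge\lambda_j\tau-1$.

Let $R(s)=\sum_{j\in H}R_j(T_j(s))$. Choose for $v$ the stockout time of location $j$ in $(s,s+\tau]$. Since $H$ consumes at most $b(H)+S(s,s+\tau]$ items in this interval,
\[
R(s)\le b(H)+S(s,s+\tau]+2\big(V(s+\tau)-V(s)\big).
\]
The variables $R(s)$ and $S(s,s+\tau]$ are independent. The function $\phi(y)=E(y-S(0,\tau])^+$ is convex, nondecreasing and $1$-Lipschitz. Jensen's inequality gives
\begin{equation}\label{window}
2E\big(V(s+\tau)-V(s)\big)\ge\phi\big(ER(s)-b(H)\big).
\end{equation}
By the ergodic theorem,
\[
\int_0^tR_j(T_j(s))\,ds\ge\int_0^{T_j(t)}R_j(u)\,du=T_j(t)\,ER_j(0)+o(t),
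\]
where the error is $o(t)$ in $L^1$. Hence $\int_0^tER(s)\,ds\ge(\lambda(H)\tau-|H|)t-\tau EV(t)-o(t)$. Average \eqref{window} over $s\in[0,t]$, apply Jensen's inequality again, and let $t\to\infty$ along a sequence with $EV(t)/t\to L$. As $|H|\le b(H)$, we obtain $2\tau L\ge\phi(\lambda(H)\tau-2b(H)-\tau L)$, and so
\[
3\tau L\ge\phi\big(\lambda(H)\tau-2b(H)\big).
\]
Set $n=b(H)+1/\delta$ and $\tau=6n/\delta$. The right-hand side is then at least $nP(S(0,\tau]\le\tau-9n)$, and $9n\le3\tau/4$. We use the standard consequence of Stirling's formula that $P(S(0,\tau]\le\tau-y)\ge C_0^{-1}e^{-C_0y^2/\tau}$ for $\tau\ge1$ and $0\le y\le3\tau/4$. It gives $18L\ge C_0^{-1}\delta e^{-14C_0(\delta b(H)+1)}$.
\end{proof}

\subsection{Upper bounds from emergency deliveries}

Consider the reduced system with base stock levels $\Bv$ and a queue-blind policy. Call the policy \emph{monotone} if $\kv\le\kv'$ and $k_j=k_j'$ imply $p_j(\kv)\le p_j(\kv')$. For an integer vector $0\le\uv\le\Bv$, let
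\[
D^{\uv}(\kv)=\sum_j(u_j-k_j)^+ .
\]
Call $\uv$ a \emph{target} if, whenever $D^{\uv}>0$, the policy sends the item to a location with $k_j<u_j$.

Given a finite or countable family of targets $\uv$ with integer caps $m_{\uv}\ge1$, we define the \emph{capped system} on the states with $D^{\uv}\le m_{\uv}$ for all $\uv$. It evolves like the reduced system, with one exception. A demand that violates a cap is followed at once by one emergency item, routed by the same policy. This item restores all caps. The full state can be reached from every state, so the stationary distribution is unique.

\begin{lem}\label{cap}
Let the policy be monotone, with loss rate $L$.
\begin{enumerate}
\item[(a)] Suppose that $\lambda(\{j:k_j\le u_j\})\le x_{\uv}$ in every state of the capped system, where $x_{\uv}>0$. If $L'$ is the loss rate of the capped system, then
\[
L\le L'+\sum_{\uv}\Phi(x_{\uv},m_{\uv}).
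\]
\item[(b)] Raising the supplier's rate from $\nu$ to $\nu'$ lowers $L$ by at most $\nu'-\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
Run the reduced system $\kv$ and the capped system $\kv'$ with the same demand and supply points. Demands and emergency items preserve $\kv\le\kv'$. By monotonicity, the routing decisions at a supply point can be coupled so that, if the first system chooses a $j$ with $k_j=k_j'$, the second chooses $j$ too. So the order is always preserved, and $P(\kv'\ne\Bv)\le P(\kv\ne\Bv)$ in equilibrium. If $I$ is the rate of emergency items, conservation gives $L'+I=\Lambda-\nu P(\kv'\ne\Bv)$. With \eqref{cons} this yields $L\le L'+I$. The same coupling, with additional supply points in place of emergency items, proves (b).

In the capped system, $D^{\uv}$ rises by unit steps at rate at most $x_{\uv}$. When it is positive, it falls at rate at least $\nu$. By the cut criterion,
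\begin{equation}\label{cut}
\nu P(D^{\uv}=i+1)\le x_{\uv}P(D^{\uv}=i),\qquad i\ge0.
\end{equation}
Therefore $I\le\sum_{\uv}x_{\uv}P(D^{\uv}=m_{\uv})\le\sum_{\uv}\Phi(x_{\uv},m_{\uv})$.
\end{proof}

\section{Homogeneous locations}\label{hom}

In this section all locations have the same demand rate $\lambda$ and the same base stock level. The service rates may differ. We write $\Llb(b)$ for the loss rate of strict load balancing at level $b$, and put
\[
F(b):=\max\{\Phi(J\lambda,Jb),\,J\Phi(\lambda,b)\},\qquad\nu_*:=\lambda J^{J/(J-1)}.
\]
In the proofs and auxiliary results we scale time so that $\lambda=1$, and we assume $\nu\ge J$.

A group of $h$ locations that pools its stock and has the supplier to itself has the decay rate $\psi(h):=h\log(\nu/h)$ per unit of base stock. Put $\gamma_*:=\min\{\psi(1),\psi(J)\}$. Since $\psi''\le-1/J$ on $[1,J]$,
\begin{equation}\label{concave}
\psi(h)\ge\gamma_*+\frac{(h-1)(J-h)}{2J},\qquad1\le h\le J.
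\end{equation}
This explains why only single locations and the whole network appear in $F$. Their two rates coincide exactly when $\nu=\nu_*$.

\subsection{The largest deficit and the mean deficit}

Fix integers $b,c\ge1$ and use strict load balancing at level $B=b+c$. This policy is monotone. Indeed, if $\kv\le\kv'$ and $k_j=k'_j=\min_ik_i$, then $j$ is a minimiser for $\kv'$, and every minimiser for $\kv'$ is one for $\kv$.

Write $d_j=B-k_j$, $|d|=\sum_jd_j$ and $\bar d=|d|/J$. The full vector is a target, and we impose the single cap
\[
|d|\le n:=Jb+1 .
\]
In this subsection and the next, $P$ and $E$ refer to the equilibrium of this capped system. Let $h_m=|\{j:d_j\ge m\}|$. For a parameter $0<\gamma\le\log\nu$ and integers $h\ge1$, define
\[
a(h)=\max\Big\{1,\ \max_{0\le m\le B}e^{\gamma m}P(h_m\ge h)\Big\},\qquad M=Ee^{\gamma\bar d},\qquad G=2JBe^\gamma .
\]
Losses are controlled by $a(1)$, whereas $M$ is controlled by \eqref{cut}. We connect the two by passing from one location to larger and larger groups, paying a power of $G$ at each step.

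\begin{lem}\label{steps}
\begin{enumerate}
\item[(a)] $a(1)\le G^2a(2)$.
\item[(b)] Let $\alpha,\eta,x>0$. If $a(1)\le G^\alpha a(h)$ and $(x/\nu)^h\le e^{-(1+\eta)\gamma}$, then
\[
a(1)\le G^{(\alpha+1)(1+1/\eta)}\,a(\lfloor x\rfloor+1).
\]
\item[(c)] Let $1\le h\le J$, $\beta\ge\gamma(J-h)/h$ and $w=(\gamma+\beta)/J$. If $\kappa:=1-e^{-\beta}-Jw^2>0$, then
\[
a(h)\le\kappa^{-1}J(J+\nu)e^{w+2\beta}M .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) If $d_j=m+1$ and $h_{m+1}=1$, the next item goes to $j$. The cut between $d_j\le m$ and $d_j>m$ therefore gives
\[
P(d_j=m+1)\le\nu^{-1}P(d_j=m)+P(h_{m+1}\ge2).
\]
As $e^\gamma\le\nu$, induction yields $e^{\gamma m}P(d_j=m)\le(m+1)a(2)$. Summing over locations and levels gives $a(1)\le J(B+1)^2a(2)\le G^2a(2)$.

(b) Note that $x<\nu$. Fix $m\ge0$ and put $D_m=\sum_j(d_j-m)^+$. The count $h_m$ falls only when an item goes to a location with deficit $m$, and after such a transition $D_m=0$. Hence, for $i\ge0$, the set $\{h_m\le x,\ D_m\ge i+1\}$ can be entered only from $\{1\le h_m\le x,\ D_m=i\}$, and at rate at most $x$. From its states with $D_m=i+1$, it is left at rate at least $\nu$. Thus
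\[
P(1\le h_m\le x,\ D_m=i+1)\le\frac x\nu\,P(1\le h_m\le x,\ D_m=i).
\]
Let $l\ge1$ be an integer. If $h_{m+l}\ge h$, then $hl\le D_m\le JB$. Consequently
\[
P(h_{m+l}\ge h)\le P(h_m>x)+JB(x/\nu)^{hl}P(h_m\ge1).
\]
Multiply by $e^{\gamma(m+l)}$. The levels below $l$ contribute at most $e^{\gamma l}$ to the maximum defining $a(h)$, so
\[
a(h)\le e^{\gamma l}a(\lfloor x\rfloor+1)+JBe^{-\eta\gamma l}a(1).
\]
Choose $l=\lceil(\alpha+1)\log G/(\eta\gamma)\rceil$. Then $G^\alpha JBe^{-\eta\gamma l}\le1/2$, and the hypothesis gives $a(1)\le2G^\alpha e^{\gamma l}a(\lfloor x\rfloor+1)$. Finally, $2e^{\gamma l}\le G^{1+(\alpha+1)/\eta}$.

(c) Let $Q$ be the generator of the capped system, and let
\[
g_j=\exp(w|d|-\beta d_j)=\exp\big(\gamma\bar d+\beta(\bar d-d_j)\big).
\]
Suppose first that $d_j\le\max_id_i-2$. Then a demand at $j$ is not lost, and no item, regular or emergency, goes to $j$ in the next transition. Emergency items can only lower $g_j$. Using $\nu\ge J$, we get
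\begin{align*}
\frac{Qg_j}{g_j}&\le(J-1)(e^w-1)+(e^{w-\beta}-1)-J(1-e^{-w})\\
&=e^w\big[J(1-e^{-w})^2-(1-e^{-\beta})\big]\le-\kappa .
\end{align*}
In all other states $g_j\le e^{\beta+\gamma\bar d}$, and a transition multiplies $g_j$ by at most $e^{w+\beta}$. So in every state
\[
Qg_j\le-\kappa g_j+(J+\nu)e^{w+2\beta}e^{\gamma\bar d}.
\]
Since $EQg_j=0$, it follows that $Eg_j\le\kappa^{-1}(J+\nu)e^{w+2\beta}M$.

On $\{h_m\ge h\}$ we have $J\bar d\ge hm+(J-h)\min_jd_j$, and therefore $e^{\gamma m}\le\max_jg_j$. For $m=0$ this event is certain. Hence $a(h)\le\sum_jEg_j$.
\end{proof}

\begin{prop}\label{key}
There is an absolute constant $\alpha\ge1$ such that, for all $J\ge2$, $\nu\ge J$ and $b,c\ge1$, some $\gamma$ satisfies
\[
\max\{\gamma_*,\ \alpha^{-1}\log J\}\le\gamma\le\log\nu\qquad\text{and}\qquad a(1)\le G^\alpha M .
\]
\end{prop}

\begin{proof}
\emph{Case 1: $J\ge2^{20}$.} Take $\gamma=\log\nu$. Start from Lemma~\ref{steps}(a) and apply part (b) twice with $\eta=1/2$. The first application uses $h=2$ and $x=\nu^{1/4}$. The second uses $h=\lfloor\nu^{1/4}\rfloor+1$ and $x=\nu/2$, which is allowed because $\nu^{1/4}\ge\frac32\log_2\nu$ for $\nu\ge2^{20}$. We obtain
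\[
a(1)\le G^{30}a(h'),\qquad h'=\lfloor\nu/2\rfloor+1 .
\]
If $\nu\ge2J$, then $h'>J$ and $a(h')=1\le M$. Otherwise $J/2<h'\le J$, and part (c) applies with $\beta=\gamma$ and $\kappa\ge1-1/J-4\log^2(2J)/J\ge1/2$. It gives $a(h')\le6J^2e^{3\gamma}M\le G^3M$.

\emph{Case 2: $J<2^{20}$ and $\gamma_*\ge1/(2J)$.} Take $\gamma=\gamma_*$ and $\eta=1/(8J\log J)$. Then $\psi(h)\ge(1+\eta)\gamma$ for $2\le h\le J-1$. For $\nu\le J^4$ this follows from \eqref{concave}, and for $\nu>J^4$ from $\psi(h)\ge\frac32\log\nu$. Start from Lemma~\ref{steps}(a) and apply part (b) with $x=h$ for $h=2,\dots,J-1$ in turn. This gives $a(1)\le G^{\alpha_J}a(J)$, where $\alpha_J$ depends only on $J$. Markov's inequality gives $a(J)\le M$.

\emph{Case 3: $J<2^{20}$ and $\gamma_*<1/(2J)$.} Here $\gamma_*=\psi(J)$ and $\nu\le2J$. Take $\gamma=1/(2J)$ and apply Lemma~\ref{steps}(c) with $h=1$ and $\beta=(J-1)\gamma$. Then $w=\gamma$ and $\kappa\ge1-e^{-1/4}-1/8>1/11$. Hence $a(1)\le33eJ^2M\le G^5M$.

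Cases 2 and 3 involve finitely many values of $J$, so one constant $\alpha$ covers all cases.
\end{proof}

\subsection{Extra stock that is sufficient}

\begin{thm}\label{upper}
There is an absolute constant $C$ with the following property. For $J\ge2$ homogeneous locations with $\nu\ge J\lambda$, every $b\ge1$ and every integer $c\ge C(1+\log_Jb)$,
\[
\Llb(b+c)\le F(b)\le\Lcl(b)\le\Llb(b).
\]
If $\nu\ge\nu_*$, then also $\Llb(b+c)\le\Lin(b)$.
\end{thm}

\begin{proof}
The second and third inequalities follow from Propositions~\ref{lower} and~\ref{pf}. For the first, Lemma~\ref{cap} gives
\begin{equation}\label{split}
\Llb(B)\le L'+\Phi(J,n)\le L'+\frac n{n+1}\,F(b).
\end{equation}
Here we used $\Phi(J,n)\le\frac n{n+1}\Phi(J,n-1)$, which holds because the terms of the sum in \eqref{Phi} are nondecreasing. It remains to show that $L'\le F(b)/(n+1)$.

Take $\gamma$ and $\alpha$ from Proposition~\ref{key}. By \eqref{cut}, the law of $|d|$ is stochastically smaller than the distribution $\pi_i\propto(J/\nu)^i$ on $\{0,\dots,n\}$. So $M\le\sum_{i=0}^n\pi_ie^{\gamma i/J}$. If $\gamma\ge\psi(J)$, the largest term of this sum is the last one, and $\pi_n\le F(b)$. If $\gamma<\psi(J)$, all terms are at most $1$. In that case $\gamma=\log\nu$, and $F(b)\ge J\Phi(1,b)\ge e^{-\gamma b}$. In both cases
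\[
M\le(n+1)e^{\gamma(b+1)}F(b).
\]
As $J\le G$ and $n+1\le G$, we conclude that
\[
L'\le Je^{-\gamma B}a(1)\le G^{\alpha+3}e^{-\gamma(c-1)}\,\frac{F(b)}{n+1}.
\]
Since $B\le2bc$ and $\gamma\ge\alpha^{-1}\log J$, we have
\[
\gamma^{-1}\log G\le1+\alpha(3+\log_Jb+\log_2c).
\]
Thus $G^{\alpha+3}\le e^{\gamma(c-1)}$ whenever $c\ge C(1+\log_Jb)$ and $C$ is large enough. Together with \eqref{split}, this proves the first inequality.

If $\nu\ge\nu_*$, then $(\nu/J)^J\ge\nu$, so $\sum_{i\le Jb}(\nu/J)^i\ge\sum_{i\le b}\nu^i$. Hence $F(b)=\Lded(b)\le\Lin(b)$.
\end{proof}

\begin{rem}
The theorem yields a dimensioning rule for $\nu\ge J\lambda$. Let $b_0$ be the least level at which $F$ meets a prescribed bound on the loss rate. Then the least level at which strict load balancing meets it lies between $b_0$ and $b_0+\lceil C(1+\log_Jb_0)\rceil$.

The condition $\nu\ge\nu_*$ says that the load $J\lambda/\nu$ is at most $J^{-1/(J-1)}$. This is about $0.77$ for $J=10$ and $0.95$ for $J=100$. For an overloaded supplier, $\nu<J\lambda$, Lemma~\ref{cap}(b) and the theorem at rate $J\lambda$ give $\Llb(b+c)\le J\lambda-\nu+J\lambda/(Jb+1)$.
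\end{rem}

\subsection{Extra stock that is necessary}

\begin{thm}\label{sharp}
Let $J\ge2$, $b\ge1$, $c\ge0$ and $\nu=\nu_*$. If a queue-blind policy with common base stock level $b+c$ has loss rate at most $\Lcl(b)$, then
\[
c\ge\max\Big\{1,\ \tfrac14\log_Jb-2\Big\}\ge\tfrac1{13}(1+\log_Jb).
\]
\end{thm}

\begin{proof}
Put $r=\nu/J$. Then $r^J=\nu\le J^2$ and $1-1/r\ge1/J$.

\emph{Step 1: queue-blind policies.} Consider the stationary reduced system at level $B=b+c$, with deficits $d_j$ and loss rate $L$. Let $j^*$ be drawn from the routing distribution in the current state, with $j^*=0$ in the full state. The cut criterion gives $\nu P(d_j=m+1,\ j^*=j)=P(d_j=m)$ for $0\le m<B$. By induction on $m$,
\[
\nu^mP(d_j=m)=E\big[\nu^{d_j};\ d_j\le m,\ j^*\ne j\big],\qquad0\le m\le B.
\]
Let $d_{(1)}\ge d_{(2)}$ be the two largest deficits. At most one of the two corresponding locations is $j^*$. Summing the identity over $j$ at $m=B$ therefore gives $E\nu^{d_{(2)}}\le\nu^BL$. The right-hand side of the identity is nondecreasing in $m$, so summing over $j$ and $m$ gives $E\nu^{d_{(1)}}\le(B+1)\nu^BL$. Since $\bar d\le(d_{(1)}+d_{(2)})/2$, the Cauchy--Schwarz inequality yields
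\[
Er^{|d|}=E\nu^{\bar d}\le\sqrt{B+1}\;\nu^BL .
\]
No inventory is empty while $|d|<B$. So the cut criterion gives $r^iP(|d|=i)=P(|d|=0)$ for $i\le B$. By \eqref{cons}, this probability is at least $1-1/r$. Hence $Er^{|d|}\ge(B+1)/J$, and
\begin{equation}\label{online}
L\ge J^{-1}\sqrt{B+1}\;\nu^{-B}.
\end{equation}

\emph{Step 2: a clairvoyant policy at level $b$.} Let $t_{j,i}$ be the $i$th demand time at location $j$. For $i>b$, create a request that is released at $t_{j,i-b}$ and expires at $t_{j,i}$. At each supply point, fill the open request that expires first, if there is one. The stock at a location then consists of items for its next $b$ demands, so the policy is feasible. A demand is lost exactly when its request expires unfilled.

We use the classical interval argument for earliest-deadline scheduling (cf.\ \cite{H}). Suppose that a request expires unfilled at time $t$. Let $s$ be the last earlier supply point that was not used for a request expiring by $t$, or $s=0$ if there is none. The missed request and all requests filled in $(s,t)$ were released after $s$ and expire by $t$. Thus $\sum_j(A_j(s,t]-b)^+>S(s,t)$. Leaving out the demand at $t$, we find a nonempty set $H$ with
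\[
\sup_{0\le s\le t}\Big(\sum_{j\in H}A_j(s,t)-S(s,t)\Big)\ge|H|\,b .
\]
For fixed $H$ with $|H|=h$, this event depends only on the strict past. By the gambler's ruin formula it has probability at most $(h/\nu)^{hb}$. For $b\ge2J^2$, inequality \eqref{concave} now gives
\begin{equation}\label{offline}
\Lcl(b)\le J\sum_{h=1}^J\binom Jhe^{-b\psi(h)}\le J\nu^{-b}\big(J+1+2^Je^{-b/(2J)}\big)\le J^3\nu^{-b}.
\end{equation}
If $L\le\Lcl(b)$, then \eqref{online} and \eqref{offline} imply $J^{2c}\ge\nu^c\ge\sqrt b\,J^{-4}$, that is, $c\ge\frac14\log_Jb-2$. For $b<2J^2$ this inequality is trivial.

\emph{Step 3: $c=0$ is impossible.} Under a queue-blind policy at level $b$, the following pattern occurs with positive frequency. Starting from the full state, there is one demand at location $1$, one at location $2$, and one supply point. Then come $b$ demands at whichever of the two locations was not supplied, and finally $Jb$ supply points. One demand is lost. A clairvoyant can send the first item to the other location, lose nothing, end in the same full state, and imitate the policy at all other times. Hence $\Lcl(b)<L$.
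\end{proof}

Since $F(b)\le\Lcl(b)$, the order of $c$ in \eqref{intro} is optimal as well.

\section{Heterogeneous locations}\label{het}

Now let $\lambda_j$ and $b_j$ be arbitrary. Number the locations so that $\lambda_1/b_1\ge\dots\ge\lambda_J/b_J$. Put $H_i=\{1,\dots,i\}$ and
\[
F^+(\bv):=\max\Big\{\Lded(\bv),\ \max_{1\le i\le J}\Phi\big(\lambda(H_i),b(H_i)\big)\Big\}.
\]
By Proposition~\ref{lower}, $F^+(\bv)\le\Lcl(\bv)$.

Let $K$ be a positive multiple of $4$. The \emph{two-tier policy} uses base stock levels $2Kb_j$ and safety levels $Kb_j$:
\begin{itemize}
\item If some location is below its safety level, the item goes to location $j$ with probability proportional to $(Kb_j-k_j)^+$.
\item Otherwise the item goes to the lowest-numbered location that is not full.
\end{itemize}
The first rule is a weak-priority rule in the sense of \cite{O}, applied to the safety stock. The policy is queue-blind, so Proposition~\ref{pf} applies. It uses neither $\nu$ nor the service rates. We denote its loss rate by $\Ltt(2K\bv)$.

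\begin{thm}\label{general}
There is an absolute constant $C$ such that, for all $J\ge2$, all $\lambda_j$, $b_j$ and $\nu$, all service rates satisfying \eqref{erg}, and every multiple $K\ge C$ of $4$,
\[
\Ltt(2K\bv)\le(\Lambda-\nu)^++\frac CK\min\{F^+(\bv),\Lin(\bv)\}.
\]
In particular, if $\nu\ge\Lambda$, then
\[
\Ltt(2K\bv)\le\min\{\Lcl(\bv),\Lin(\bv)\}.
\]
If $\nu<\Lambda$, the last inequality holds with an additional factor $1+C/K$ on the right.
\end{thm}

\begin{proof}
The last two assertions follow from the first and Proposition~\ref{lower}.

The policy is monotone. Indeed, let $\kv\le\kv'$, $k_j=k_j'$ and $p_j(\kv)>0$. If the first rule applies at $\kv$, then $j$ has the same shortfall at $\kv'$ and the total shortfall is no larger. If the second rule applies at $\kv$, then it applies at $\kv'$ and again selects $j$.

Both $F^+$ and $\Lin$ are nonincreasing in $\nu$, the latter because an informed policy can thin $S$ independently. By Lemma~\ref{cap}(b), it therefore suffices to treat $\nu\ge\Lambda$. Scale time so that $\nu=1$, and put
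\[
q=\min\{F^+(\bv),\Lin(\bv)\}\in(0,1).
\]
Then $\Lded(\bv)\le q$, and Proposition~\ref{lower}(c) gives
\begin{equation}\label{need}
q\ge C_1^{-1}\delta e^{-C_1\delta b(H_i)}\qquad\text{whenever }0<\delta\le\tfrac12\text{ and }\lambda(H_i)\ge1-\delta .
\end{equation}

\emph{Step 1: the caps.} Divide the stock above the safety levels into blocks of $K$ items. The first $b_1$ blocks belong to location $1$, the next $b_2$ to location $2$, and so on. A block $t$ of location $j$ has weight $w_t=\lambda_j/b_j$. Append infinitely many blocks of weight $0$ that belong to no location. Then $w_t$ is nonincreasing and $\sum_tw_t=\Lambda$. For $n\ge0$, put
\[
\delta_n=1-\sum_{t\le n}w_t,\qquad u^n_j=Kb_j+K\,\big|\{t\le n:\ t\text{ belongs to }j\}\big| .
\]
The policy fills the safety stocks first and then the locations in order, so every $\uv^n$ is a target. Write $D^n$ for $D^{\uv^n}$. We impose the caps
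\[
D^n\le Kn/4\quad\text{for }n\in\mathcal N:=\{n_0,2n_0,4n_0,\dots\},\qquad n_0=\big\lceil\tfrac18\log(1/q)\big\rceil .
\]

\emph{Step 2: the higher caps create spare capacity for the lower ones.} Fix $n\in\mathcal N$ and a state of the capped system, and let $H=\{j:k_j\le u_j^n\}$. Let $m\in\{2n,4n,\dots\}$. Each block in $(n,m]$ that belongs to a location in $H$ contributes $K$ to $D^m$, so there are at most $m/4$ such blocks. Hence at least $m/4$ of the blocks in $(m/2,m]$ belong to no location in $H$. Their total weight is at least
\[
\frac m4\,w_m\ge\frac14\sum_{m<t\le2m}w_t .
\]
Summing over $m$ gives $\Lambda-\lambda(H)\ge\frac14\sum_{t>2n}w_t$. As $\Lambda\le1$, it follows that
\[
\lambda(H)\le1-\varepsilon_n,\qquad\varepsilon_n:=\tfrac14\min\{\delta_{2n},\tfrac14\}.
\]
For $0<\varepsilon<1$ we have $\Phi(1-\varepsilon,m)\le\varepsilon/(e^{\varepsilon m}-1)\le m^{-1}e^{-\varepsilon m/2}$. The resulting bound also holds for $\varepsilon=0$. So Lemma~\ref{cap}(a) gives
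\begin{equation}\label{sum}
\Ltt(2K\bv)\le L'+\frac4K\sum_{n\in\mathcal N}\frac1n\,e^{-K\varepsilon_nn/8}.
\end{equation}

\emph{Step 3: emergency items are rare.} We claim that
\begin{equation}\label{claim}
e^{-C_2\varepsilon_nn}\le C_2\,qn,\qquad n\in\mathcal N.
\end{equation}
If $\delta_{2n}>1/4$, then $\varepsilon_nn=n/16\ge\frac1{128}\log(1/q)$, and \eqref{claim} holds for $C_2\ge128$.

Otherwise, consider the locations that have at least half of their blocks among the first $2n$. They form a set $H_i$ with $b(H_i)\le4n$. Every other location has at least half of its weight beyond block $2n$, so $1-\lambda(H_i)\le2\delta_{2n}=8\varepsilon_n\le1/2$. Inequality \eqref{need} with $\delta=\max\{8\varepsilon_n,1/(2n)\}$ gives
\[
q\ge(2C_1n)^{-1}e^{-C_1(32\varepsilon_nn+2)}.
\]
This proves \eqref{claim}.

For $K\ge16C_2$, the second term in \eqref{sum} is therefore at most
\[
\frac4K\sum_{n\in\mathcal N}\frac1n\min\{1,(C_2qn)^2\}\le\frac{16C_2}K\,q .
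\]
Here we summed two geometric series, split at $n=1/(C_2q)$.

\emph{Step 4: losses in the capped system are rare.} The total shortfall below the safety levels is $D^0\le D^{n_0}\le m_0:=Kn_0/4$. The shortfall $(Kb_j-k_j)^+$ of location $j$ rises at rate at most $\lambda_j$. From the value $i\ge1$, it falls at rate at least $i/m_0$. By the cut criterion,
\[
P(k_j=0)\le\frac{(\lambda_jm_0)^{Kb_j}}{(Kb_j)!}\le\Big(\frac{e\lambda_jn_0}{4b_j}\Big)^{Kb_j}.
\]
Since $\lambda_j\le1$, we have $q\ge\Phi(\lambda_j,b_j)\ge\lambda_j(\lambda_j/2)^{b_j}$. Therefore
\[
\frac{n_0}{b_j}\le1+\frac{\log2}8+\frac14\log\frac1{\lambda_j}\le1.1\,\lambda_j^{-1/4}.
\]
As $1.1e<3$ and $K\ge4$, this yields
\[
\lambda_jP(k_j=0)\le\lambda_j\big(\tfrac34\lambda_j^{3/4}\big)^{Kb_j}\le2\big(\tfrac34\big)^K\Phi(\lambda_j,b_j).
\]
Summing over $j$ gives $L'\le2(3/4)^Kq$. Together with \eqref{sum} and Step 3, this shows that $\Ltt(2K\bv)\le Cq/K$.
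\end{proof}

\begin{rem}
Theorem~\ref{general} is false for strict load balancing, whatever the factor. Let $J=2$, $\lambda_1=\lambda_2=1/2$ and $\nu=1$, and use strict load balancing with levels $B_1\le B_2$. Location $2$ receives every item while $d_2>B_1$. Hence $P(d_2=m+1)=P(d_2=m)/2$ for $B_1\le m<B_2$, and so $P(|d|\le2B_1)\ge1/2$. By the cut criterion, $P(|d|=i)$ is nonincreasing in $i$. Now \eqref{cons} gives $L=P(|d|=0)\ge1/(4B_1+2)$. In contrast, $F^+(\bv)\to\Phi(1/2,b_1)\le2^{-b_1}$ as $b_2\to\infty$.
\end{rem}

\begin{rem}
Two questions remain open. For heterogeneous locations, we do not know whether the constant factor can be replaced by an additive term. For homogeneous locations with $J\lambda\le\nu<\nu_*$, our additive bound holds against clairvoyant policies, but against informed policies we have proved only the constant factor.
\end{rem}

\end{document}
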